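# Learning Lipschitz Functions by GD-trained Shallow Sigmoid Neural Networks: From Logarithmic to Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij and Szepesvári (2022) asked whether Gradient Descent (GD) fails to learn Lipschitz functions with smooth sigmoidal activations, or whether only the Neural Tangent Kernel (NTK) analysis fails. For a shallow logistic network initialized at unit scale, we show that the answer depends on the step size. With a linear warm-up and decay of the step size, and a vanishing random shift of the targets, GD attains the minimax rate on Lipschitz functions and on every smoother Hölder class. The width and the number of steps are polynomial in the sample size $n$, and the rate has no logarithmic factor. With the same resources, any schedule that avoids a large spike of the training loss has worst-case excess risk at least of order $1/\log^2 n$. The minimax rate holds for uniform inputs on $\mathbb S^{d-1}$ when $d\ge27$. For every $d\ge3$ it holds on regular fixed designs and, after reweighting the sample, for all input densities bounded above and below. The proof follows every neuron through training at the edge of stability, and shows that the peak step size sets the bandwidth of the tangent kernel.

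## 1 Introduction

A learner observes inputs $x_1,\dots,x_n$ on the unit sphere $\mathbb S^{d-1}$, $d\ge3$, and targets
$$y_i=f^\star(x_i)+\varepsilon_i .$$
Given the inputs, the $\varepsilon_i$ are independent and centered. Both $|y_i|$ and $|f^\star|$ are bounded by a constant $B_y$. The predictor is the shallow network
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m u_j\,s(w_j\cdot z),\qquad s(a)=\frac{e^a}{1+e^a},\qquad z=(x,\beta),\quad\beta=\sqrt{2/d}.$$
The signs $u_j$ are fixed and $\theta=(w_1,\dots,w_m)$ is trained. The last coordinate of $w_j\in\mathbb R^{d+1}$ is a bias.

The excess risk is $\|f_\theta-f^\star\|_2^2$, taken under the uniform distribution. Since the sphere has dimension $d-1$, its minimax order over $p$-Hölder functions is $n^{-2p/(2p+d-1)}$ (Stone, 1982). Lipschitz functions correspond to $p=1$. Training uses the empirical risk
$$\hat L(\theta;\zeta)=\frac12\sum_{i=1}^n\pi_i\,(f_\theta(x_i)-y_i-\zeta)^2,\qquad\hat L(\theta)=\hat L(\theta;0),$$
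where $\pi_i=1/n$ unless stated otherwise.

> **Algorithm 1: GD with warm-up.**
> *Input:* the sample, an even width $m$, and a peak step size $\bar\eta\in[1,n]$.
> 1. Draw $\omega_1,\dots,\omega_{m/2}$ independently and uniformly from $\mathbb S^{d-1}$, and put $\omega_{j+m/2}=\omega_j$. Set $w_{0,j}=(\omega_j,0)$. Set $u_j=-1$ for $j\le m/2$ and $u_j=1$ otherwise.
> 2. Set $T_0=\lceil m^{0.42}\rceil$, $T=\lceil m^{0.43}\rceil$ and $\eta_t=1+(\bar\eta-1)(1-|t-T_0|/T_0)_+$.
> 3. For $t<T$, set $\theta_{t+1}=\theta_t-\eta_t\nabla\hat L(\theta_t;\zeta_t)$. Here $\zeta_t=\pm1/n$ has an independent fair sign if $\eta_t>1$, and $\zeta_t=0$ otherwise.
>
> *Output:* $f_T$, where $f_t=f_{\theta_t}$.

**Remark 1.** The initialization is that of Nguyen and Mücke (2023), and it gives $f_0=0$. The shifts $\zeta_t$ serve only to keep GD from resting at an unstable point. There is no penalty, projection or clipping.

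**Prior work.** Kuzborskij and Szepesvári (2022) analyze early-stopped GD for Lipschitz regression by coupling a ReLU network to its NTK (Jacot et al., 2018). Their argument needs the kernel eigenvalues to decay polynomially. For the logistic function they decay exponentially (see Panigrahi et al., 2020; Wu and Long, 2022), so approximating a Lipschitz function can require an exponentially large kernel norm. Yet suitably constrained empirical risk minimizers over sigmoid networks learn at polynomial rates (Györfi et al., 2002). Kuzborskij and Szepesvári leave open whether the obstacle lies in GD or in its NTK description.

### 1.1 Our contribution

For Lipschitz $f^\star$, polynomial $m$, and $\bar\eta=n^{2/(d+1)}/\log^2n$, we prove that with high probability
$$\|f_T-f^\star\|_2^2\lesssim n^{-\frac2{d+1}}. \tag{1}$$
This holds for uniform random inputs when $d\ge27$ (Theorem 1). In lower dimensions that theorem gives the polynomial rate $n^{-1/14}$. For every $d\ge3$, (1) holds on regular fixed designs (Theorem 2) and on reweighted random designs (Corollary 1). Changing only $\bar\eta$ gives the minimax rate for each $p\ge1$.

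Instability is necessary for this. Keep the same width and number of steps, and allow any step sizes up to $n$. If the empirical risk stays below $m^{0.1}$, then for some Lipschitz target
$$\|f_T-f^\star\|_2^2\gtrsim1/\log^2n. \tag{2}$$
On noiseless regular designs, GD that never exceeds its initial loss needs exponential width or exponential total step size to achieve (1). Both statements follow from Theorem 3.

So the obstacle seen by the NTK is real for stable training, and GD can overcome it. The reason is Theorem 4: warm-up stretches every neuron to length of order $\sqrt{\bar\eta}$ and almost preserves its direction. The sigmoids become steep, and the tangent kernel resolves scale $\bar\eta^{-1/2}$.

### 1.2 Related work

Optimal rates for gradient-trained networks with smooth activations are known under source conditions relative to the NTK (Nitanda and Suzuki, 2021; Nguyen and Mücke, 2023; Zhou et al., 2026). For the network above, such conditions force the target to be analytic. Kuzborskij and Szepesvári (2021) also study Lipschitz targets under early stopping; their later paper records the sigmoidal case as unresolved.

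Another line of work obtains polynomial rates for logistic networks by initializing them to be steep. Braun et al. (2021) draw inner weights of norm about $n^{5/2}$. Kohler (2025) obtains nearly minimax Hölder rates for deep networks, also with an initialization range that grows with $n$. To our knowledge, (1) is the first minimax rate in which GD itself has to produce the steep sigmoids.

The mechanism comes from the literature on the edge of stability (Cohen et al., 2021). Damian et al. (2023) identified self-stabilization, in which oscillation along the top Hessian direction lowers the top eigenvalue. Arora et al. (2022) proved a sharpness flow for perturbed normalized GD. MacDonald et al. (2025) gave a normal form for GD near a manifold of minimizers of codimension one. Ahn et al. (2023) showed in a simplified model that large steps create threshold neurons, and Kalra and Barkeshli (2024) documented that warm-up reduces sharpness.

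We use these ideas but none of these theorems. Here the weights travel a distance polynomial in $n$, the Gram matrix is extremely ill-conditioned, and the sample is random. A generic Grönwall bound would cost $\exp(\mathrm{poly}(n))$ and erase the gain.

### 1.3 Additional discussion, limitations, and future directions

The degree of the polynomial width is large, and we do not optimize it. The threshold $d\ge27$ also comes from crude estimates.

Our model differs from that of Kuzborskij and Szepesvári in having trained biases and a spherical initialization. The proof uses both, as well as the approximate rotation invariance of the weighted design. It is not distribution-free. The kernel changes greatly, but it does not adapt to directional structure in $f^\star$.

Theorem 3 does not cover stable training on noisy data for much more than $\sqrt m$ steps. That case remains open, as does the removal of the shifts $\zeta_t$.

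### 1.4 Organization

Section 2 fixes notation and Section 3 outlines the argument. Section 4 states the theorems, and Section 5 applies them. Section 6 and Appendix A contain the proofs.

## 2 Definitions and notation

Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $B_y$ and the fixed constants in the assumptions. We always take $n$ sufficiently large. We write $O^*(b)$ for a quantity of norm at most $n^{C(d)}b$, where the exponent depends on $d$ alone. Put $\nu=m^{-1/2}$.

The weights $\pi_i$ are nonnegative and sum to one; points of weight zero are discarded. They define the sample mean $\mathbb E_n$, the inner product $\langle\cdot,\cdot\rangle_n$ and the norm $\|\cdot\|_n$. We write $\operatorname{Av}$ for the average over neurons, and $|a|_m^2=\operatorname{Av}|a_j|^2$ for a family $a=(a_j)_{j\le m}$. The *partner* $j^*$ of $j$ is the neuron with the same initialization and the opposite sign.

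### 2.1 Basics of spherical harmonics

Let $\mathcal P_N$ be the polynomials of degree at most $N$ on the sphere, and let $E_N(f)$ be the sup-norm distance from $f$ to $\mathcal P_N$. A design is a *cubature rule of degree $N$* if $\mathbb E_n$ equals the uniform mean $\mathbb E$ on $\mathcal P_N$. Let $X$ be one coordinate of a uniform point; its density is $\varpi(1-X^2)^{(d-3)/2}$ for a constant $\varpi$. We use three standard facts (Dai and Xu, 2013, for the first two).

**(F1)** The harmonics of degree $k$ have dimension $N_k\asymp(1+k)^{d-2}$, which is nondecreasing in $k$. A kernel $\kappa(x\cdot x')$ acts on them with eigenvalue $\mathbb E[\kappa(X)P_k(X)]$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. If the kernel is continuous and positive semidefinite, its trace is $\kappa(1)$, so this eigenvalue is at most $\kappa(1)/N_k$.

**(F2)** (Jackson.) There is a polynomial $J_N\ge0$ of degree at most $N$ with $\mathbb E_{x'}J_N(x\cdot x')=1$ and $\mathbb E_{x'}[J_N(x\cdot x')|x-x'|]\lesssim1/N$. On a $p$-Hölder ball, $E_N(f)\lesssim N^{-p}$.

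**(F3)** (Bernstein.) The function $s$ is bounded and analytic on $|\operatorname{Im}a|\le2$. Hence, for $B\ge1$, $|w|\le B$ and fixed $l$, the function $x\mapsto s^{(l)}(w\cdot z)$ is within $CBe^{-cN/B}$ of $\mathcal P_N$.

## 3 Sketch of the Analysis

Suppose all neurons have length $B$ and zero bias. The top eigenvalue $\lambda$ of the tangent kernel is then of order $B^{-2}$, and its eigenfunction is constant.

Once $\eta_t\lambda$ exceeds $2$, the residual oscillates along this eigenfunction with some amplitude $\alpha_t$. The first-order effects on a neuron cancel over two steps. The second-order effect is a gradient step of size $\alpha_t^2$ on that neuron's contribution to $\lambda$, and this step points radially outward. Thus $\lambda$ follows $2/\eta_t$, and $B$ reaches order $\sqrt{\bar\eta}$.

Three facts keep the errors polynomial:

- The radial flow amplifies perturbations only by the factor by which $B$ grows.
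- The neurons interact through the top eigenvector, and this interaction has a favorable sign because $\lambda$ is a maximum.
- A third-order change of variables shows that partners stay much closer than the amplitude of their oscillation. No bound on the smallest Gram eigenvalue is needed.

After the step size returns to $1$, the features approximate all polynomials of degree $cB\log n$ with coefficients of polynomial size. GD therefore fits the sample essentially as well as these polynomials do. The network is also nearly a polynomial of degree $CB\log n$, which limits its variance. Taking $B\log n\asymp n^{1/(d+1)}$ gives (1).

## 4 Main results

**Assumption 1 (Width and step size).** The width is $m=2\lceil n^A\rceil$ for a fixed $A\ge A_0(d)$, where $A_0(d)$ is sufficiently large. The peak step size is $\bar\eta=(k/\log n)^2$, where $n^a\le k\le n^{1/(d+1)}$ for a fixed $a>0$.

### 4.1 Random design

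**Theorem 1.** *Let the inputs be independent and uniform, with $\pi_i=1/n$. Put $\bar d=\max\{d-1,26\}$. Suppose Assumption 1 holds and $k\le n^{1/(\bar d+2)}$. Then, with probability at least $1-3/n$,*
$$\|f_T-f^\star\|_2^2\lesssim E_{ck}(f^\star)^2+\frac{k^{\bar d}}n .$$

### 4.2 Fixed design

**Theorem 2.** *Suppose Assumption 1 holds, and the design is a cubature rule of degree at least $2k\log n$ with $\max_i\pi_i\lesssim1/n$. Then, with probability at least $1-2/n$,*
$$\|f_T-f^\star\|_2^2\lesssim E_{ck}(f^\star)^2+\frac{k^{d-1}}n .$$

Such designs exist with equal weights for all large $n$ (Bondarenko et al., 2013).

### 4.3 Lower bounds for stable training

**Theorem 3.** *Run GD from the initialization of Algorithm 1, with any even width $m$ and any positive step sizes. In each part below, $f^\star$ is a $1$-Lipschitz function bounded by $1$, and the constants depend only on $d$.*

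*(i) There is an $f^\star$, depending only on $m$ and $d$, with the following property. For any sample and any shifts $|\zeta_t|\le1$, we have $\|f_t-f^\star\|_2^2\ge c/\log^2m$ whenever*
$$\sum_{t'<t}\eta_{t'}\Big(1+\sqrt{2\hat L(\theta_{t'})}\Big)\le\sqrt m .$$

*(ii) Let $H\ge1$, and let the design be a cubature rule of degree at least $C\log(mH)$. There is an $f^\star$ with the following property. If there is no noise and no shift, $\sum_t\eta_t\le H$, and $\hat L(\theta_t)\le\hat L(\theta_0)$ for all $t$, then $\|f_t-f^\star\|_2^2\ge c/\log^2(mH)$ for all $t$.*

Part (i) gives (2). On the designs of Theorem 2, part (ii) shows that stable GD needs $mH\ge\exp(cn^{1/(d+1)})$ to guarantee (1).

## 5 Implications for concrete classes and tuning rules

**Hölder classes.** Let $p\ge1$. By (F2), the choice $k=n^{1/(2p+d-1)}$ gives excess risk $O(n^{-2p/(2p+d-1)})$ in Theorem 2, and in Theorem 1 when $d\ge27$. For $d<27$, Theorem 1 with $k=n^{1/(2p+26)}$ gives $O(n^{-p/(p+13)})$.

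**Non-uniform inputs.** A random sample can be reweighted into a cubature rule without looking at the targets.

**Corollary 1.** *Let $d\ge3$, and let the inputs be i.i.d. from a distribution $P_X$ whose density lies between two positive constants. Suppose Assumption 1 holds. Among cubature rules of degree $\lceil2k\log n\rceil$ supported on the inputs, choose $\pi$ to minimize $\max_i\pi_i$; this is a linear program. With probability at least $1-3/n$, it is feasible and the bound of Theorem 2 holds in $L^2(P_X)$.*

**Empirical tuning.** The smoothness need not be known. Run the algorithm for all admissible dyadic $k$, truncate the outputs at $\pm B_y$, and select one on an independent sample of size $n$. The expected excess risk is at most twice the best candidate's, plus $O(\log\log n/n)$ (Györfi et al., 2002, Theorem 7.1). So the rates above hold in expectation, simultaneously for all $p$ whose optimal $k$ is admissible.

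## 6 Proofs

Throughout Sections 6.1–6.4, $m$ is as in Assumption 1. We take $A_0(d)$ so large that each of the finitely many quantities $O^*(m^{-c})$ below is smaller than $n^{-30}$. Put $B_*=C_0\sqrt{\bar\eta}$, where $C_0=C_0(d)$ is a large constant.

### 6.1 Some facts about shallow sigmoid neural networks

For $w\in\mathbb R^{d+1}$ and a vector $h$ indexed by the sample, define
$$\phi_w(x)=s'(w\cdot z)z,\qquad V_h(w)=\mathbb E_n[h\phi_w],\qquad G_h=|V_h|^2,\qquad G(w)=|\mathbb E\phi_w|^2 .$$
The field $V_h$ is linear in $h$, and its derivatives of any fixed order are $O(\|h\|_n)$ uniformly in $w$. Its Jacobian is symmetric, so $\nabla G_h=2\nabla V_h\,V_h$.

For a configuration $\mathbf w=(w_j)$, let
$$\Phi_{\mathbf w}a=\operatorname{Av}\phi_{w_j}\cdot a_j,\qquad\Psi_{\mathbf w}a=\operatorname{Av}\tfrac12(\phi_{w_j}+\phi_{w_{j^*}})\cdot a_j,\qquad K_{\mathbf w}=\Phi_{\mathbf w}\Phi_{\mathbf w}^* .$$
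Adjoints refer to $|\cdot|_m$ and $\|\cdot\|_n$. Then
$$\langle h,K_{\mathbf w}h\rangle_n=\operatorname{Av}G_h(w_j),\qquad\|K_{\mathbf w}\|\le\tfrac18,\qquad\|K_{\mathbf w}-K_{\mathbf w'}\|\lesssim|\mathbf w-\mathbf w'|_m .$$
The *radial configuration* $\bar{\mathbf w}(B)$ has neurons $(B\omega_j,0)$. Its infinite-width kernel is
$$K^\circ_B(x,x')=(x\cdot x'+\beta^2)\,\mathbb E_\omega[s'(B\omega\cdot x)s'(B\omega\cdot x')].$$

**Lemma 1 (Spectrum).** *For $B\ge1$, the eigenvalues $\mu_k$ of $K_B^\circ$ on harmonics of degree $k$ satisfy*
$$\mu_0\asymp B^{-2},\qquad\mu_k\le\tfrac34\mu_0\quad(k\ge1),\qquad\mu_kN_k\gtrsim B^{-2}e^{-Ck/B}\quad(k\ge0).$$

*Proof.* Let $c_k=\mathbb E[s'(BX)P_k(X)]$. Then $c_0\asymp1/B$, and $c_k=0$ for odd $k$. By (F1) and the three-term recurrence,
$$\mu_k=\beta^2c_k^2+\frac{k\,c_{k-1}^2+(k+d-2)\,c_{k+1}^2}{2k+d-2}. \tag{3}$$

The product formula for $\cosh$ gives $4s'(BX)=\prod_{l\ge1}(1+b_lX^2)^{-2}$, where $b_l=B^2/((2l-1)\pi)^2$. Hence
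$$4s'(BX)=\mathbb E_L(1-X^2)^L ,$$
where $L$ is a sum of independent geometric variables on $\{0,1,\dots\}$, two of mean $b_l$ for each $l$. Note that $\mathbb EL=B^2/4$.

We have $P_{2i}(X)=P_{2i}(0)\,{}_2F_1(-i,i+\frac d2-1;\frac12;X^2)$. After tilting by $(1-X^2)^L$, the $r$-th moment of $X^2$ is $(\frac12)_r/(L+\frac d2)_r$. The Chu–Vandermonde identity therefore yields
$$4c_{2i}=P_{2i}(0)\;\mathbb E_L\Big[\mathbb E_X(1-X^2)^L\prod_{r=0}^{i-1}\frac{L-r}{L+r+d/2}\Big]. \tag{4}$$
The product lies in $[0,1]$, and $|P_{2i}(0)|=(\frac12)_i/(\frac{d-1}2)_i\asymp N_{2i}^{-1/2}$. In particular, $|c_{2i}|\le c_0/(d-1)$ for $i\ge1$. By (3), $\mu_0=2c_0^2/d$ and $\mu_k\le c_0^2/(d-1)\le\frac34\mu_0$ for $k\ge1$.

For the lower bound, let $M=\lceil2iB\rceil$. The first geometric variable is at least $M$ with probability at least $e^{-\pi^2M/B^2}$. On that event, $L-M$ has the law of $L$. By Markov's inequality,
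$$\mathbb P(M\le L\le M+B^2/2)\gtrsim e^{-Ci/B}.$$
For such $L$, each factor of the product in (4) is at least $e^{-C/B}$. Also $\mathbb E_X(1-X^2)^L\asymp(1+L)^{-1/2}\gtrsim B^{-1}e^{-i/B}$. Thus $c_{2i}^2N_{2i}\gtrsim B^{-2}e^{-Ci/B}$, and (3) finishes the proof. ∎

**Lemma 2 (The radial flow).** *Let $B\ge1$ and $|\omega|=1$. There is $F(B)\asymp B^{-3}$ such that*
$$\nabla G(B\omega,0)=-F(B)(\omega,0),\qquad\nabla^2G(B\omega,0)\succeq-\big(F(B)/B+CB^{-6}\big)I .$$

*Proof.* We have $G(B\omega,b)=(\partial_BU)^2+(\partial_bU)^2$ with $U(B,b)=\mathbb Es(BX+\beta b)$. This is even in $b$, and it equals $\beta^2c_0(B)^2$ at $b=0$. So the gradient formula holds with $F=-2\beta^2c_0c_0'$, which is positive because $as''(a)<0$ for $a\ne0$. The mixed second derivatives involving $b$ vanish at $b=0$, and there
$$\partial_b^2G=2\beta^2(c_0')^2+2\beta^4c_0\,\mathbb Es'''(BX).$$
Substitute $a=BX$ and expand the density of $X$ at zero. For $l\le2$ this gives
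$$c_0^{(l)}(B)=(-1)^l\,l!\,\varpi B^{-l-1}+O(B^{-l-3}),\qquad\mathbb Es'''(BX)=-(d-3)\varpi B^{-3}+O(B^{-5}).$$
Put $h=2\beta^2\varpi^2B^{-4}$. The Hessian eigenvalue in tangential directions is $-F(B)/B=-h+O(B^{-6})$. Up to $O(B^{-6})$, the radial eigenvalue is $3h$, and the bias eigenvalue is $(1-\beta^2(d-3))h\ge-h$. ∎

**Assumption 2 (Accuracy of the design).** There is $\epsilon\in[n^{-10},B_*^{-14}/\log n]$ such that, for all $|w|,|w'|\le2B_*$, the operator $\mathbb E_n-\mathbb E$ is at most $\epsilon$ in absolute value on every entry of $\phi_w$, $\nabla\phi_w$, $\nabla^2\phi_w$ and $\phi_w\phi_{w'}^\top$.

By Hoeffding's inequality and a net, with probability at least $1-1/m$ the initialization satisfies
$$(\operatorname{Av}-\mathbb E_\omega)\big[s^{(l)}(B\omega\cdot x)\,s^{(l)}(B\omega\cdot x')\big]=O^*(\nu) \tag{5}$$
uniformly in $x$, $x'$, $B\le B_*$ and $1\le l\le d+1$. We work on this event.

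**Lemma 3 (Top eigenpair).** *Suppose Assumption 2 holds, $1\le B\le B_*$, and $D=|\mathbf w-\bar{\mathbf w}(B)|_m\le2B_*^{-4}$. Let $(\lambda,v)$ be the top eigenpair of $K_{\mathbf w}$, with $\|v\|_n=1$ and $\langle v,1\rangle_n\ge0$. Then $\lambda\asymp B^{-2}$, all other eigenvalues are at most $0.8\lambda$, and*
$$\|v-1\|_n\lesssim B^2(D+\epsilon),\qquad\lambda-\langle1,K_{\mathbf w}1\rangle_n\lesssim B^2(D+\epsilon)^2 .$$

*Proof.* The nonzero spectrum of $K_{\bar{\mathbf w}}$ is that of the block matrix $(m^{-1}\mathbb E_n\phi_{\bar w_j}\phi_{\bar w_l}^\top)_{j,l}$. Replacing $\mathbb E_n$ by $\mathbb E$ changes this matrix by $O(\epsilon)$ in norm. By (5) and Weyl's inequality, the eigenvalues of $K_{\mathbf w}$ are within $O(D+\epsilon)$ of those of $K_B^\circ$. Lemma 1 gives the first two claims when $C_0$ is large.

Similarly, $\|K_{\mathbf w}1-\mu_0\|_n\lesssim D+\epsilon$. By the spectral gap, the component $1_\perp$ of $1$ orthogonal to $v$ has norm $O(B^2(D+\epsilon))$. Finally, $\lambda-\langle1,K_{\mathbf w}1\rangle_n\le\lambda\|1_\perp\|_n^2$. ∎

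### 6.2 Parameter drift at the edge of stability

Let $\delta_{t,j}=\frac12u_j(w_{t,j}-w_{t,j^*})$.

**Theorem 4.** *Fix a sample satisfying Assumption 2, with any $\bar\eta\in[1,n]$. With probability at least $1-2/m$, (5) holds and there are radii $1=B_0\le\dots\le B_T\le B_*$ such that*
$$B_{T_0}\gtrsim\sqrt{\bar\eta},\qquad\max_{t\le T,\,j}|w_{t,j}-(B_t\omega_j,0)|\lesssim\epsilon B_*^{10},\qquad|\delta_t|_m^2=O^*(t\nu^2)\quad(2T_0\le t\le T).$$

In particular, the weights stay bounded when $\bar\eta$ is bounded. The shifts alone do not make the sigmoids steep.

*Proof.* Put $\gamma=m^{-5/24}$ and $\Gamma=\gamma^{0.99}$. We will use
$$\Gamma^{8/3}\le\nu=\gamma^{2.4}\le\Gamma^2,\qquad T\le\gamma^{-2.1},\qquad|\eta_{t+1}-\eta_t|=O^*(\gamma^{2.016}).$$
We drop the index $t$ when possible and mark time $t+1$ by a prime. With $r=\nu(f_t-y)$ and $q=\eta(r-\nu\zeta)$, the update is
$$w_j'=w_j-u_jV_q(w_j).$$

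Let $(\lambda,v)$ be the top eigenpair of $K=K_{\mathbf w}$, normalized as in Lemma 3. Define
$$g=\eta\lambda-2,\qquad\alpha=\langle r,v\rangle_n/\lambda,\qquad R=\alpha v,\qquad\rho=r-\lambda R .$$
Thus $g$ measures instability, $\alpha$ is the amplitude of the oscillation, and $\rho\perp v$. We remove the oscillation by setting
$$\xi_j=w_j-u_j\big[V_R+(\nabla V_R)^2V_R\big](w_j),\qquad\tilde\delta_j=\tfrac12u_j(\xi_j-\xi_{j^*}).$$
The reference radii and the tracking errors are
$$B_0=1,\qquad B_{t+1}=B_t+\alpha_t^2F(B_t),\qquad\bar w_j=(B_t\omega_j,0),\qquad\Delta_j=\xi_j-\bar w_j .$$

Let $\tau$ be the first time at which one of the following fails, or $T$ if none fails earlier:

- **(H1)** $B_t\le B_*$, $\ \max_j|\Delta_j|\le B_*^{-4}$, and $\|v-1\|_n\le B_*^{-4}$.
- **(H2)** $|\alpha|\le\Gamma$ and $|\tilde\delta|_m\le\Gamma^{4/3}$.
- **(H3)** $g\le\gamma$.

All three hold at $t=0$, where $\alpha$, $\Delta_j$ and $\tilde\delta_j$ are $O^*(\nu)$. We show that (H1) and (H2) always hold at time $\tau$, and that (H3) holds there with probability at least $1-1/m$. Every one-step estimate below concerns $t<\tau$, so Lemma 3 applies.

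**Step 1: the oscillation.** Grouping partners shows that, for any Lipschitz $\psi$,
$$|\operatorname{Av}u_j\psi(w_j)|\le\operatorname{Lip}(\psi)|\delta|_m,\qquad|\operatorname{Av}u_j\psi(\xi_j)|\le\operatorname{Lip}(\psi)|\tilde\delta|_m. \tag{6}$$
Since $\delta_j=\tilde\delta_j+O(|\alpha|)$, we have $|\delta|_m=O(\Gamma)$. Since $\nu f_t=\operatorname{Av}u_js(w_j\cdot z)$, both $r$ and $q$ are $O^*(\Gamma)$.

Expand $K'-K$ and $r'-r$ in powers of $q$. The linear term of the former and the quadratic term of the latter carry the factor $u_j$. So (6) gives
$$K'-K=O^*(\Gamma^2),\qquad r'=r-Kq+O^*(\Gamma^3).$$
By the spectral gap, $\lambda$, $v$ and $g$ change by $O^*(\Gamma^2)$. Therefore $\alpha'=\alpha-\langle q,v\rangle_n+O^*(\Gamma^3)$, that is,
$$\alpha'=-(1+g)\alpha+\eta\nu\zeta\langle1,v\rangle_n+O^*(\Gamma^3). \tag{7}$$

Next, expand $s(\xi_j\cdot z)$ around $w_j$, multiply by $u_j$, and average. Applying (6) to the quadratic term gives
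$$\operatorname{Av}u_js(\xi_j\cdot z)=\nu f_t-KR+O(\Gamma^3)=\rho+O(\nu).$$
The left side equals $\Psi\tilde\delta+O(|\tilde\delta|_m^2)$, where $\Psi=\Psi_{\boldsymbol\xi}$. Define $\sigma=q-R+R'$. Then
$$\Psi\tilde\delta=\rho+O^*(\nu),\qquad\sigma=\eta\rho+O^*(\nu),\qquad\rho,\sigma=O^*(\Gamma^{4/3}). \tag{8}$$

We claim that, for all $t\le\tau$,
$$|g\alpha|=O^*(\Gamma^2). \tag{9}$$
This is true at $t=0$. By (7),
$$|g'\alpha'|\le|1+g|\,|g\alpha|+O^*(|g|\nu+\Gamma^3).$$
If $|g|\le\Gamma$, the right side is $O^*(\Gamma^2)$ by (H2). Otherwise $g<-\Gamma$ by (H3). As $\eta\lambda\gtrsim1/n$, the right side is then at most $(1-|g|/n^2)|g\alpha|+n^C|g|\Gamma^2$. This is at most $\max\{|g\alpha|,n^{C+2}\Gamma^2\}$, so (9) follows by induction. Together, (7) and (9) give
$$R'=-R+O^*(\Gamma^2),\qquad q=2R+\sigma+O^*(\Gamma^2). \tag{10}$$

**Step 2: a normal form.** Fix a neuron with sign $u$, and let $\chi=w-uV_R(w)$. The definition of $\sigma$ gives the exact identity
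$$\chi'-\chi=-uV_\sigma(w)+uV_{R'}(w)-uV_{R'}\big(w-uV_q(w)\big).$$
Expand it around $\chi$, using $w=\chi+uV_R(\chi)+O(\Gamma^2)$. The linear term is $-uV_\sigma$. The quadratic term is
$$Q=\nabla V_{R'}\,V_q-\nabla V_\sigma\,V_R,$$
which does not depend on $u$. By (10), up to $O^*(\Gamma^4+\Gamma^2\|\sigma\|_n)$ the cubic term is
$$u\big\{-2\nabla(\nabla V_R\,V_R)V_R+2\nabla^2V_R[V_R,V_R]\big\}=-2u(\nabla V_R)^2V_R .$$
The cubic correction in $\xi$ changes sign in one step, up to $O^*(\Gamma^4)$, and so it cancels this term. Hence
$$\xi_j'=\xi_j+Q(\xi_j)-u_jV_\sigma(\xi_j)+O^*(\Gamma^4+\Gamma^2\|\sigma\|_n). \tag{11}$$
Moreover, (10) shows that, in $C^1$ norm,
$$Q=-\alpha^2\nabla G_v+O^*(\Gamma^3+\Gamma\|\sigma\|_n). \tag{12}$$

**Step 3: amplification of errors.** If $B_t\ge B_*/2$, then $\eta\lambda\le1$ for large $C_0$, and (9) gives $\alpha^2=O^*(\Gamma^4)$. Since $T\Gamma^4\le\gamma$, it follows that $B_\tau\le B_*$.

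Let $\kappa_t=F(B_t)/B_t+C(B_t^{-6}+B_*^{-4})$. By Lemma 2, (H1) and Assumption 2, the Hessians of $G$ and $G_v$ are at least $-\kappa_tI$ on the ball of radius $B_*^{-4}$ around $\bar w_j$.

We have $1+\alpha_t^2F(B_t)/B_t=B_{t+1}/B_t$ and $\alpha_t^2\asymp B_t^3(B_{t+1}-B_t)$. The second relation gives $\sum_{t<\tau}\alpha_t^2(B_t^{-6}+B_*^{-4})\lesssim1$. So, for $t'\le t\le\tau$,
$$\prod_{t'\le i<t}(1+\alpha_i^2\kappa_i)\lesssim\frac{B_t}{B_{t'}},\qquad\sum_{i<t}\alpha_i^2\frac{B_t}{B_i}\lesssim B_*^4. \tag{13}$$

**Step 4: partners stay together.** Subtract (11) for two partners, and use (12) and (H2). In the norm $|\cdot|_m$,
$$\tilde\delta'=(I-\alpha^2M)(\tilde\delta-\Psi^*\sigma)+O^*(\Gamma^4+\Gamma^2\|\sigma\|_n).$$
Here $M$ is block diagonal, and its $j$-th block is the average of $\nabla^2G_v$ over the segment $[\xi_j,\xi_{j^*}]$. Thus $\|I-\alpha^2M\|\le1+\alpha^2\kappa$.

We have $\rho\perp v$, $\ \Psi\Psi^*=K+O^*(\Gamma)$ and $\eta\lambda\le2+\gamma$. The spectral gap therefore gives $\eta|\Psi^*\rho|_m^2\le1.7\|\rho\|_n^2$. Expanding the square and using (8),
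$$|\tilde\delta-\Psi^*\sigma|_m^2\le|\tilde\delta|_m^2-0.3\,\eta\|\rho\|_n^2+O^*(\nu\|\rho\|_n+\nu^2).$$
The remaining error adds $O^*(\Gamma^{16/3}+\Gamma^{10/3}\|\sigma\|_n)=O^*(\nu^2+\nu\|\rho\|_n)$ to $|\tilde\delta'|_m^2$. By Young's inequality,
$$|\tilde\delta'|_m^2+\tfrac14\|\rho\|_n^2\le(1+\alpha^2\kappa)^2|\tilde\delta|_m^2+O^*(\nu^2).$$
Iterating with (13) gives, for $t\le\tau$,
$$|\tilde\delta_t|_m^2+\sum_{i<t}\|\rho_i\|_n^2=O^*((t+1)\nu^2). \tag{14}$$
Hence $|\tilde\delta_\tau|_m=O^*(\gamma^{1.35})$, which is less than $\Gamma^{4/3}=\gamma^{1.32}$.

**Step 5: the neurons follow the radial path.** Put $\psi=G_v-G_1$. Its first two derivatives are $O(\|v-1\|_n)$. By (11), (12) and Assumption 2,
$$\Delta_j'=\big\{\Delta_j-\alpha^2(\nabla G(\xi_j)-\nabla G(\bar w_j))\big\}-\alpha^2\nabla\psi(\xi_j)+O(\alpha^2\epsilon+e_t), \tag{15}$$
where $e_t=O^*(\|\rho_t\|_n+\nu)$. The term in braces has length at most $(1+\alpha^2\kappa)|\Delta_j|$. By (14) and Cauchy–Schwarz, $\sum_{t<\tau}e_t=O^*(T\nu)=O^*(\gamma^{0.3})$.

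The term $\nabla\psi$ is the interaction between the neurons. Because $v$ maximizes the quadratic form of $K$, we have $\operatorname{Av}\psi(w_j)\ge0$, and hence $\operatorname{Av}\psi(\xi_j)\ge-C\Gamma$. Lemma 3 applied to $\bar{\mathbf w}$ gives $\operatorname{Av}\psi(\bar w_j)\le CB_*^2\epsilon^2$. Taylor's formula now yields
$$\operatorname{Av}\nabla\psi(\xi_j)\cdot\Delta_j\ge-CB_*^{-4}|\Delta|_m^2-CB_*^2\epsilon^2 .$$

Let $D_t^2=|\Delta_t|_m^2+B_*^4\epsilon^2$. Square the first two terms of (15), average, and insert the last inequality. Use $B_*^2\epsilon^2\le\epsilon D_t$ and $\alpha^2\le\epsilon^2$, and then add the last term of (15) by the triangle inequality. After enlarging the constant in $\kappa_t$, we obtain
$$D_{t+1}\le(1+\alpha_t^2\kappa_t)D_t+C(\alpha_t^2\epsilon+e_t).$$
By (13), $D_t\lesssim\epsilon B_*^4$ for $t\le\tau$. Lemma 3 then gives $\|v_t-1\|_n\lesssim\epsilon B_*^6$. Insert this bound on $\nabla\psi$ into (15) and use (13) once more:
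$$\max_j|\Delta_{t,j}|\lesssim\epsilon B_*^{10}\le B_*^{-4}/\log n\qquad(t\le\tau). \tag{16}$$
Thus (H1) holds at time $\tau$.

**Step 6: self-stabilization.** Since $\langle v',Kv'\rangle_n\le\lambda$, Step 1 gives
$$\lambda'-\lambda\le\operatorname{Av}[G_v(w_j')-G_v(w_j)]+O^*(\Gamma^4).$$
By (8) and (10), the midpoint of $w_j$ and $w_j'$ is $\xi_j+O^*(\Gamma^{4/3})$. Also
$$V_q(w_j)=V_q(\xi_j)+u_j\alpha^2\nabla G_v(\xi_j)+O^*(\Gamma^{7/3}).$$
The midpoint rule therefore gives
$$G_v(w_j')-G_v(w_j)=-u_j(\nabla G_v\cdot V_q)(\xi_j)-\alpha^2|\nabla G_v(\xi_j)|^2+O^*(\Gamma^{7/3}).$$
The first term averages to $O^*(\Gamma^{7/3})$ by (6). By Lemma 2 and (H1), $|\nabla G_v(\xi_j)|\ge cB_*^{-3}-CB_*^{-4}\gtrsim B_*^{-3}$. Including the change of $\eta$, we conclude that
$$g'\le g+\gamma^{2.01}-\alpha^2/n^4. \tag{17}$$

Consider a maximal run of times at which $|\alpha|\ge h:=n^2\gamma$. By (7), it starts with $|\alpha|\le2h$. During the run,
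$$g'\le g-\frac{\alpha^2}{2n^4},\qquad|\alpha'|\le(|1+g|+\gamma)|\alpha| .$$
The steps with $g\ge-\gamma$ come first, and each raises $\alpha^2$ by at most $5\gamma\alpha^2$. Since $g\le\gamma$, the sum of $\alpha^2$ over all but the last of them is at most $4\gamma n^4$. Steps with $g<-\gamma$ do not raise $|\alpha|$. Hence $\alpha^2\le2(4h^2+20h^2)<\Gamma^2$ up to time $\tau$. So (H2) holds at $\tau$.

**Step 7: instability cannot persist.** Suppose $t<\tau$ and $g\ge\gamma/2$. Then $\eta>1$, so the shift is active. Given the past, the shift term in (7) is centered, and its absolute value lies between $\nu/(2n)$ and $\nu$.

Let $Z=\alpha^2+n\nu^2/\gamma$. Since $\Gamma^6/\gamma=\gamma^{0.14}\nu^2$, equation (7) and Young's inequality give
$$\mathbb E_t[Z'-Z]\ge\frac{\gamma\alpha^2}2+\frac{\nu^2}{5n^2},\qquad|Z'-Z|\lesssim\gamma\alpha^2+\nu|\alpha|+\nu^2 ,$$
where $\mathbb E_t$ conditions on the past. The second bound implies $Z'\ge Z/2$ and $(Z'-Z)^2/Z'\lesssim\gamma\alpha^2/n+\gamma\nu^2$. Consequently,
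$$\mathbb E_t\frac1{Z'}=\frac1Z-\frac1{Z^2}\,\mathbb E_t\Big[Z'-Z-\frac{(Z'-Z)^2}{Z'}\Big]\le\Big(1-\frac\gamma{n^4}\Big)\frac1Z .$$

Up to time $\tau$ we have $1/m\le Z\le1$. Fix a window of $J=\lfloor\gamma^{-1.01}/2\rfloor$ consecutive times. By iterating the last display, the probability that $t<\tau$ and $g_t\ge\gamma/2$ throughout the window is at most $m\exp(-J\gamma/n^4)\le m^{-2}$.

If $g_\tau>\gamma$, then (17) and $g_0<0$ show that such a window occurs. A union bound over its starting time gives $\mathbb P(g_\tau>\gamma)\le1/m$.

**Putting all together.** Outside this event, (H1)–(H3) hold for all $t\le T$. At time $T_0$, (H3) gives $\lambda\le3/\bar\eta$, and so $B_{T_0}\gtrsim\sqrt{\bar\eta}$ by Lemma 3. The tracking bound follows from (16) and $w_j=\xi_j+O(\Gamma)$.

For $t\ge2T_0$ we have $g\le-1$, so $\alpha=O^*(\Gamma^2)$ by (9). Since $\Gamma^4\le T_0\nu^2$, the bound on $\delta_t$ follows from (14). ∎

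### 6.3 Approximation by the trained features

The trained neurons are only close to a radial configuration, and their errors depend on the sample. The next lemma allows arbitrary errors, with a tolerance whose exponent does not depend on $d$.

**Lemma 4.** *Let $B\le B_*$ be sufficiently large, and let $k_0=\lfloor cB\log B\rfloor$ for a small $c>0$. Suppose that $\max_j|w_j-(B\omega_j,0)|\le\Delta$, where $n^{-10}\le\Delta\le B^{-3}$. On the event (5), every $Y\in\mathcal P_{k_0}$ has coefficients $a$ with*
$$|a|_m=O^*(\|Y\|_2),\qquad\|\Phi_{\mathbf w}a-Y\|_2\lesssim\Delta B^2\|Y\|_2 .$$

*Proof.* In this proof, adjoints refer to $L^2$ of the uniform distribution. Let $W$ multiply harmonics of degree $k$ by $\sqrt{N_{\min(k,k_0)}}$. Then $\|W\|\le B^d$.

We first show that
$$\|W(\Phi_{\mathbf w}-\Phi_{\bar{\mathbf w}})\|\lesssim\Delta. \tag{18}$$
Expand $\phi_{w_j}$ around $\bar w_j=(B\omega_j,0)$ to order $d$. The remainder contributes $O(B^d\Delta^{d+1})=O(\Delta)$. The term of order $l$ is obtained by applying the operator
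$$\Phi^{(l)}b=\operatorname{Av}\,s^{(l+1)}(B\omega_j\cdot x)\,\langle z^{\otimes(l+1)},b_j\rangle$$
to the tensors $b_j=(w_j-\bar w_j)^{\otimes l}\otimes a_j/l!$. By (5), $\Phi^{(l)}\Phi^{(l)*}$ is within $O^*(\nu)$ of a bounded, rotation-invariant, positive semidefinite kernel. So (F1) gives $\|W\Phi^{(l)}\|\lesssim1$, and (18) follows.

By Lemma 1, $\mu_kN_k\ge B^{-4}$ for $k\le k_0$. On $\mathcal P_{k_0}$, define $\mathcal R=\Phi_{\bar{\mathbf w}}^*(K_B^\circ)^{-1}W^{-1}$. By (5), $\|\mathcal R\|\lesssim B^2$ and $W\Phi_{\bar{\mathbf w}}\mathcal R=I+O^*(\nu)$. Hence, by (18),
$$W\Phi_{\mathbf w}\mathcal R=I+\mathcal Z,\qquad\|\mathcal Z\|\le C\Delta B^2\le\tfrac12 .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P_{k_0}$. Solve $(I+\Pi\mathcal Z)b=WY$ in $\mathcal P_{k_0}$, and set $a=\mathcal Rb$. Then $\|b\|_2\le2\sqrt{N_{k_0}}\|Y\|_2$, and
$$\Phi_{\mathbf w}a-Y=W^{-1}(I-\Pi)\mathcal Zb=N_{k_0}^{-1/2}(I-\Pi)\mathcal Zb .$$
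Both claims follow. ∎

### 6.4 Excess risk analysis: proofs of Theorems 1 and 2

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\max_i\pi_i\lesssim1/n$, and $\frac12\|Y\|_2^2\le\|Y\|_n^2\le2\|Y\|_2^2$ for all $Y\in\mathcal P_{k\log n}$. Then, given the inputs, with probability at least $1-2/n$,*
$$\|f_T-f^\star\|_2^2\lesssim E_{ck}(f^\star)^2+\frac{k^{d-1}}n+\epsilon^2B_*^{24}.$$

*Proof.* Work on the event of Theorem 4, and put $t_1=2T_0$. Then $B_{t_1}\asymp B_*\asymp k/\log n$, so Lemma 4 applies with $k_0\asymp k$. Apply it to a best uniform approximation $Y\in\mathcal P_{k_0}$ of $f^\star$. We obtain $h=\Phi_{\mathbf w_{t_1}}a$ with $|a|_m=O^*(1)$ and $\|h-Y\|_2\lesssim\epsilon B_*^{12}$.

**Controlling the empirical risk.** We use a comparator argument in the style of Ji and Telgarsky (2020). The Hessian of $\hat L$ is the sum of a Gauss–Newton part of norm at most $1/8$ and diagonal blocks $u_j\nabla V_r(w_j)$ of norm at most $1/4$. So $\hat L$ is $1$-smooth, and for $t\ge t_1$ the descent lemma gives
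$$|\mathbf w_{t+1}-\mathbf w_t|_m^2=|\Phi_{\mathbf w_t}^*r_t|_m^2\le\|r_t\|_n^2-\|r_{t+1}\|_n^2. \tag{19}$$
By (6) and Theorem 4, $\|r_{t_1}\|_n^2=O^*(T_0\nu^2)$. By Cauchy–Schwarz, $|\mathbf w_t-\mathbf w_{t_1}|_m=O^*(T\nu)$.

Write $\Psi_t=\Psi_{\mathbf w_t}$. Then $\delta_{t+1}=\delta_t-\Psi_t^*r_t$ exactly. Also
$$\Psi_t\delta_t=\nu f_t+O(|\delta_t|_m^2),\qquad\Psi_ta=h+O^*(T\nu).$$
Therefore $\Psi_t(\delta_t-\nu a)=r_t-r_t^\circ$, where $r_t^\circ=\nu(h-y+O^*(T\nu))$. Since $2\langle r,r-r^\circ\rangle_n\ge\|r\|_n^2-\|r^\circ\|_n^2$,
$$\|r_t\|_n^2-\|r_t^\circ\|_n^2\le|\delta_t-\nu a|_m^2-|\delta_{t+1}-\nu a|_m^2+|\Psi_t^*r_t|_m^2 .$$
Sum over $t_1\le t<T$. By (19) and $|\Psi_t^*r_t|_m\le|\Phi_{\mathbf w_t}^*r_t|_m$, the right sides total at most $O^*(T_0\nu^2)$. As $\|r_t\|_n$ is nonincreasing,
$$\|f_T-y\|_n^2\le\|h-y\|_n^2+O^*(T\nu+T_0/T)\le\|h-y\|_n^2+\frac1n. \tag{20}$$

**Controlling the excess risk.** All neurons have length at most $2B_*$. By (F3), both $f_T$ and $h$ are within $1/n$ in sup-norm of the fixed space $\mathcal S=\mathcal P_{Ck}$, which also contains $Y$. Its dimension is $O(k^{d-1})$. Norm equivalence on $\mathcal S$ gives
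$$\|h-f^\star\|_n+\|h-f^\star\|_2\lesssim E_{ck}(f^\star)+\epsilon B_*^{12}+1/n .$$

Inequality (20) can be rewritten as $\|f_T-h\|_n^2\le2\langle f^\star-h+\varepsilon,f_T-h\rangle_n+1/n$. Let $\Pi_n$ be the empirical orthogonal projection onto $\mathcal S$. Then
$$\|f_T-h\|_n^2\lesssim\|h-f^\star\|_n^2+\|\Pi_n\varepsilon\|_n^2+1/n .$$
This bound is deterministic, so the dependence of $h$ on the noise is harmless.

We have $\mathbb E\|\Pi_n\varepsilon\|_n^2\lesssim\dim(\mathcal S)\max_i\pi_i\lesssim k^{d-1}/n$. The map $\varepsilon\mapsto\|\Pi_n\varepsilon\|_n$ is convex and $O(n^{-1/2})$-Lipschitz. Talagrand's inequality (Boucheron et al., 2013, Theorem 6.10) gives $\|\Pi_n\varepsilon\|_n^2\lesssim(k^{d-1}+\log n)/n$ with probability at least $1-1/n$. Norm equivalence transfers the bound on $f_T-h$ to $\|\cdot\|_2$, which completes the proof. ∎

*Proof of Theorem 2 (fixed design).* The two norms agree on $\mathcal P_{k\log n}$. By (F3), the integration errors in Assumption 2 are at most $e^{-c\log^2n}$, so we may take $\epsilon=n^{-10}$. Since $B_*\le n^{1/4}$, this value is admissible, and the last term in Proposition 1 is negligible. ∎

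*Proof of Theorem 1 (random design).* Hoeffding's inequality on a net of mesh $1/n$ bounds the integration errors by $\epsilon=C\sqrt{\log n/n}$, with probability at least $1-1/(2n)$. Since $B_*\lesssim n^{1/28}/\log n$, Assumption 2 holds. Moreover, $\epsilon^2B_*^{24}\lesssim k^{24}/n$.

An orthonormal basis of $\mathcal P_{k\log n}$ has, at every point, sum of squares equal to the dimension of that space. This dimension is at most $n^{1-c}$. The matrix Chernoff bound (Tropp, 2012) therefore gives the required norm equivalence with probability at least $1-1/(2n)$. Proposition 1 applies. ∎

### 6.5 Proof of Theorem 3

We use a rapidly oscillating target, as in the vanishing-gradient arguments of Shamir (2018). Write the first two coordinates of $x$ as $(\varrho\cos\vartheta,\varrho\sin\vartheta)$. For an integer $\ell\ge1$, the function $\varrho\cos(\ell\vartheta)/\ell$ is $1$-Lipschitz and orthogonal to $\mathcal P_{\ell-1}$. Its squared norm is $1/(d\ell^2)$.

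Let $f^\star$ be its convolution with the kernel $J_{C\ell}$ from (F2). Convolution preserves the orthogonality. It also preserves the Lipschitz constant, because some rotation takes $x$ to $x'$ and moves no point by more than $|x-x'|$. For large $C$,
$$f^\star\in\mathcal P_{C\ell},\qquad f^\star\perp\mathcal P_{\ell-1},\qquad\|f^\star\|_2\gtrsim1/\ell .$$
If all $|w_j|\le2$, then (F3) places $f_\theta$ within $C\sqrt m\,e^{-c\ell}$ of $\mathcal P_{\ell-1}$. For $\ell\ge C\log m$, it follows that
$$\|f_\theta-f^\star\|_2^2\ge\|f^\star\|_2^2-2\,\mathbb E[f_\theta f^\star]\gtrsim\ell^{-2}. \tag{21}$$

(i) Take $\ell=\lceil C\log m\rceil$. Step $t$ moves each neuron by at most $\nu\eta_t\big(1+(2\hat L(\theta_t))^{1/2}\big)$. The hypothesis thus keeps all $|w_j|\le2$, and (21) applies.

(ii) Take $\ell=\lceil C\log(mH)\rceil$, and suppose all $|w_{t,j}|\le2$. By the cubature property, $f^\star$ is also empirically orthogonal to $\mathcal P_{\ell-1}$. Hence
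$$|V_{f^\star}(w_{t,j})|\lesssim e^{-c\ell},\qquad|\langle f_t,f^\star\rangle_n|\lesssim\sqrt m\,e^{-c\ell}.$$
The condition $\hat L(\theta_t)\le\hat L(\theta_0)$ says that $\|f_t\|_n^2\le2\langle f_t,f^\star\rangle_n$. So step $t$ moves each neuron by $O(\eta_te^{-c\ell/2})$. These movements sum to at most $CHe^{-c\ell/2}\le1$. By induction, $|w_{t,j}|\le2$ for all $t$, and (21) applies. ∎

## A Minor proofs

*Proof of Corollary 1.* Let $N=\lceil2k\log n\rceil$. Mhaskar et al. (2001) show that, for some $c_d>0$, every finite subset of the sphere with covering radius at most $c_d/N$ supports a nonnegative cubature rule of degree $N$. Each weight of such a rule is at most $1/\dim\mathcal P_{N/2}\lesssim N^{1-d}$. To see this, apply the rule to the square of the reproducing kernel of $\mathcal P_{N/2}$ centered at the node.

Partition the sphere into cells of diameter at most $c_d/N$ and measure at least $cN^{1-d}$. Since $nN^{1-d}\ge n^c$, Chernoff's bound shows that every cell contains at least $J\asymp nN^{1-d}$ inputs, with probability at least $1-1/n$.

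Form $J$ disjoint sets, each with one input from every cell, and average their cubature rules. The average has degree $N$ and weights $O(N^{1-d}/J)=O(1/n)$. So the linear program is feasible, and its solution satisfies the hypotheses of Theorem 2. Apply that theorem conditionally on the inputs, and use the upper bound on the density to pass to $L^2(P_X)$. ∎
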